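\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Shape and Infinite Divisibility\\ of the Noncentral $t$ Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Student's $t$ distribution is known to be infinitely divisible and self-decomposable. We prove that the noncentral $t$ has both properties for all values of its parameters, by showing that it is an extended generalized gamma convolution. We also treat the doubly noncentral $t$, whose denominator comes from a noncentral, possibly bi-modal, $\chi^2$. It is always infinitely divisible, and the $n$th derivative of its density has exactly $n$ real zeros for every $n$. It is self-decomposable if there is at least one degree of freedom or if either noncentrality parameter vanishes.

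{\bf Keywords:} bell-shaped density; generalized gamma convolution; noncentral distribution; Pick function; self-decomposability; unimodality.

{\bf MSC2020 Classifications:} 60E07; 60E05; 62E15; 30C15.
\end{abstract}

\section{Introduction}
The noncentral $t$ distribution gives the power of the $t$ test. If the $\chi^2$ in the denominator is also noncentral, as happens when the model for the mean is misspecified, the statistic has the doubly noncentral $t$ distribution. Yu (2011) classified the shapes of the noncentral $\chi^2$ density, which may have two modes, and asked for similar results for the noncentral $F$ and $t$.

We answer the question for the $t$, allowing both noncentralities and derivatives of every order. Only one shape occurs: the $n$th derivative has exactly $n$ zeros. Behind this lies a structural fact. Grosswald's (1976) theorem that Student's $t$ is infinitely divisible extends to the whole doubly noncentral family. Self-decomposability extends to every noncentral $t$, and to every doubly noncentral $t$ with at least one degree of freedom. In particular, all nontrivial linear combinations of independent noncentral $t$ variables are unimodal.

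\section{Definitions}
Let $Z$ be standard normal with density $\phi$, and let $V_\lambda$ be an independent noncentral $\chi^2$ variable with $\nu>0$ degrees of freedom and noncentrality $\lambda\geq 0$. For $\delta\in\RR$ put
$$T=\frac{Z+\delta}{\sqrt{V_\lambda}}.$$
Then $\sqrt{\nu}\,T$ is doubly noncentral $t$, and it is noncentral $t$ if $\lambda=0$. The factor $\sqrt{\nu}$ plays no role and we omit it. The density of $\sqrt{V_\lambda}$ is proportional to $r^{\nu-1}e^{-r^2/2}P_\lambda(r^2)$, where
\begin{equation}
\label{prod}
P_\lambda(y)=\sum_{k=0}^\infty \frac{(\lambda y/4)^k}{k!\,(\nu/2)_k}=\prod_{k=1}^\infty (1+\lambda\alpha_k y)
\end{equation}
and the $\alpha_k^{-1/2}$ are the positive zeros of the Bessel function $J_{\nu/2-1}$. The density of $T$ is therefore proportional to
\begin{equation}
\label{dens}
\int_0^\infty r^{\nu}e^{-r^2/2}P(r^2)\,\phi(rt-\delta)\dd r
\end{equation}
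with $P=P_\lambda$. Let $\mathcal{P}$ be the set of finite products of factors $y$ and $1+ay$, $a\geq 0$. For $P\in\mathcal{P}$ we write $T_P$ for a variable whose density $f_P$ is proportional to (\ref{dens}).

A smooth density that vanishes at $\pm\infty$ is {\it bell-shaped} if its $n$th derivative changes sign exactly $n$ times for each $n\geq 0$. A variable $X$ is {\it self-decomposable} if, for each $c\in(0,1)$, it is distributed as $cX$ plus an independent variable. An {\it extended generalized gamma convolution} (EGGC) is a weak limit of finite real linear combinations of independent gamma variables. Constants and normal variables are examples. An EGGC is self-decomposable, hence infinitely divisible and, by Yamazato (1978), unimodal.

Let $\HH$ be the open upper half-plane. A {\it Pick function} is an analytic function on $\HH$ with nonnegative imaginary part. We say that $X$ has the {\it Pick exponent} $\Psi$ if $\Psi$ is a Pick function and $\E e^{sX}=e^{s\Psi(s)}$ for $s=i\xi$, $\xi>0$, with $s\Psi(s)\to 0$ as $\xi\downarrow 0$. Nevanlinna's representation reads
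\begin{equation}
\label{nev}
\Psi(s)=as+b+\int_{\RR}\left(\frac{1}{u-s}-\frac{u}{1+u^2}\right)\tau(\mathrm{d}u),
\end{equation}
with $a\geq 0$, $b\in\RR$, $\int(1+u^2)^{-1}\tau(\mathrm{d}u)<\infty$ and $\tau(\{0\})=0$. For imaginary $s$ we have $s/(u-s)=\int_{ux>0}(e^{sx}-1)|u|e^{-ux}\dd x$. Hence any such $\Psi$ defines an infinitely divisible law, with L\'evy density $x\mapsto\int_{ux>0}|u|e^{-ux}\tau(\mathrm{d}u)$. If $\tau(\mathrm{d}u)=\theta(u)\dd u/(\pi u)$ we call $\theta$ the {\it phase} of $X$. We use two published results.

\begin{itemize}
\item[(A)] (Thorin 1978; Bondesson 1992, Chapter 7.) A law is an EGGC iff it has a nondecreasing phase, iff it has a Pick exponent $\Psi$ for which $(s\Psi(s))'$ is also a Pick function.
\item[(B)] (Kwa\'snicki 2020, Theorem 1.1.) Suppose a smooth density is monotone near $\pm\infty$ and has a phase $\theta$ such that, for each integer $k$, $\theta-k\pi$ changes sign at most once. Then it is bell-shaped.
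\end{itemize}

\section{Relevant Literature}
Chapter 31 of Johnson, Kotz and Balakrishnan (1995) covers the noncentral and doubly noncentral $t$. Van Aubel and Gawronski (2003) study unimodality and the location of the mode for the noncentral $t$. Gaunt and Ouimet (2026) continue the work of Yu (2011) for sums and differences of noncentral gamma variables.

Grosswald (1976) and Ismail (1977) prove that the central $t$ is infinitely divisible. Halgreen (1979) proves self-decomposability for the generalized hyperbolic laws, which include it. These arguments write the variable as a Brownian motion with drift, evaluated at an independent time $S$, that is, as $\delta S+Z\sqrt{S}$. Yu (2017) studies the shapes of such mixtures. The noncentral $t$ is instead $\delta\sqrt{S}+Z\sqrt{S}$, so that approach does not apply. The product theorems of Bondesson (2015) concern positive or symmetric variables. Bosch and Simon (2013) prove self-decomposability of negative powers of a gamma variable, which covers the limit of $T/\delta$ as $\delta\to\infty$ when $\lambda=0$. For $\lambda>0$, Salazar (2026) identifies the Bessel zeros in (\ref{prod}) as an obstruction to hyperbolic complete monotonicity, the usual sufficient condition in this area. We know of no earlier proof that $T$ is infinitely divisible when $\delta\neq 0$.

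Kwa\'snicki and Simon (2022) prove the converse of (B). We take from them the idea that counting real zeros can control a phase. The substitution by sum and product in Lemma~\ref{wron} follows the hyperbolic method of Bondesson (1992).

\section{Main Results}
Put $m(x)=e^{\delta x+x^2/2}$. For real $\mu$, for $P\in\mathcal{P}$ or $P=P_\lambda$, and for $s\in\overline{\HH}\setminus\{0\}$, define
\begin{equation}
\label{M}
M_\mu[P](s)=\int_{C_s} r^{\mu-1}e^{-r^2/2}P(r^2)\,m(s/r)\dd r.
\end{equation}
The path $C_s$ runs straight from $0$ to $-is/|s|$, along the right half of the unit circle to $1$, and then along $[1,\infty)$. On its first piece $|m(s/r)|=e^{-|s/r|^2/2}$. Thus (\ref{M}) is entire in $\mu$ and, by Cauchy's theorem, analytic in $s$ on a neighborhood of $\overline{\HH}\setminus\{0\}$. If $\mu>0$ it extends continuously to $s=0$, where it is positive. For $s=i\xi$ the path is the positive axis, so
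$$\E e^{i\xi T}=M_\nu[P_\lambda](i\xi)\big/M_\nu[P_\lambda](0),\qquad \xi>0,$$
and likewise for $T_P$. The following sign property of the boundary values drives the argument.

\begin{lemma}
\label{key}
Let $P\in\mathcal{P}$, $\delta\in\RR$, $s>0$, and write $M_\mu=M_\mu[P](s)$. Then
$$\im\left(M_{\mu+2}\overline{M_\mu}\right)\leq 0\quad (\mu\geq -1),\qquad \im\left(M_{\mu+1}\overline{M_\mu}\right)\leq 0\quad (\mu\geq 0).$$
\end{lemma}

\begin{theorem}
\label{main}
Let $\nu>0$, $\delta\in\RR$ and $\lambda\geq 0$.
\begin{itemize}
\item[(i)] For each $n\geq 0$, the $n$th derivative of the density of $T$ has exactly $n$ real zeros, all simple.
\item[(ii)] $T$ is infinitely divisible.
\item[(iii)] If $\lambda=0$, or $\delta=0$, or $\nu\geq 1$, then $T$ is an EGGC and hence self-decomposable.
\end{itemize}
\end{theorem}

Part (iii) covers every noncentral $t$ and every doubly noncentral $t$ with integer degrees of freedom. We do not decide self-decomposability when $0<\nu<1$ and $\lambda\delta\neq 0$.

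For $\lambda=0$, part (i) can also be obtained by applying the rule of signs to the derivatives of (\ref{dens}), and (ii) then follows from Kwa\'snicki and Simon (2022). That shortcut does not give (iii). It also fails for general $\lambda$, since $\log V_\lambda$ does not have a log-concave density when $\lambda>\nu$.

Convolution does not preserve unimodality in general, but it preserves the EGGC class.

\begin{corollary}
\label{coro}
Let $T_1,\ldots,T_k$ be independent doubly noncentral $t$ variables, each satisfying one of the conditions in Theorem~\ref{main}(iii). If the real numbers $c_j$ are not all zero, then $\sum c_jT_j$ is self-decomposable and has a bell-shaped density.
\end{corollary}

By Sato (1999, Section 17), each law in part (iii) is the stationary law of a process of Ornstein--Uhlenbeck type. Heyde and Leonenko (2005) study such processes in the central case. To describe the L\'evy measure, put
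$$W_\mu[P](s)=s\im\left(M_\mu[P]'(s)\,\overline{M_\mu[P](s)}\right),\qquad s>0.$$

\begin{proposition}
\label{levy}
Under any of the conditions in Theorem~\ref{main}(iii), $M_\nu[P_\lambda]$ has no zeros in $\overline{\HH}$, and the L\'evy density of $T$ at $x>0$ is
$$\frac{1}{\pi x}\int_0^\infty e^{-ux}\,\frac{W_\nu[P_\lambda](u)}{u\,|M_\nu[P_\lambda](u)|^2}\dd u.$$
Its value at $-x$ is obtained by changing the sign of $\delta$.
\end{proposition}

For $\delta=\lambda=0$ the fraction under the integral is $2/\{\pi u(J_{\nu/2}^2(u)+Y_{\nu/2}^2(u))\}$, which gives Grosswald's formula.

Some of our conclusions need neither a normal numerator nor a restriction on $\nu$. There is also a monotonicity in $\lambda$: raising it removes an independent summand.

\begin{proposition}
\label{general}
Let $\nu>0$ and let $X$ be an EGGC independent of the denominators below.
\begin{itemize}
\item[(i)] $X/\sqrt{V_\lambda}$ has a Pick exponent, and so is infinitely divisible, for all $\lambda\geq 0$.
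\item[(ii)] $X/\sqrt{V_0}$ is an EGGC.
\item[(iii)] If $0\leq\lambda<\lambda'$, then $X/\sqrt{V_\lambda}$ is distributed as $X/\sqrt{V_{\lambda'}}$ plus an independent infinitely divisible variable.
\end{itemize}
\end{proposition}

Section~5 first replaces $m$ by a function whose argument makes finitely many turns, so that zeros can be counted. This yields Lemma~\ref{key} and Proposition~\ref{general}. Theorem~\ref{main} then follows from a study of the phase.

\section{Proofs}
We use the {\it rule of signs} (P\'olya and Szeg\H{o} 1976, Part V; Karlin 1968). Suppose $w\not\equiv 0$ is real and continuous on $(0,\infty)$ with at most $k$ sign changes, and $\int_0^\infty w(\xi)e^{-v\xi^2/2}\dd\xi$ converges absolutely for $v>0$. Then this integral has at most $k$ zeros in $v>0$, counted with multiplicity.

Let $\mathcal{H}$ consist of the finite products
\begin{equation}
\label{h}
h(x)=A\prod_j (x-\zeta_j)^{-\beta_j},\qquad A\neq 0,\quad \beta_j>0,\quad \im\zeta_j<0,
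\end{equation}
whose degree $N=\sum\beta_j$ is a positive integer. Let $\mathcal{H}^+$ consist of these functions together with $h_0(x)/(x+c)$, where $h_0\in\mathcal{H}$ and $c>0$. The latter also have the form (\ref{h}), with one $\zeta_j$ negative, and their degree includes this factor. For $h\in\mathcal{H}^+$, $\mu>-1$ and $P\in\mathcal{P}$ define
$$F_\mu[P](s)=\int r^{\mu-1}e^{-r^2/2}P(r^2)\,h(s/r)\dd r,\qquad s\in\overline{\HH}\setminus\{0\},$$
along the ray $\arg r=(\arg s-\pi/2)/4$. On this ray $\arg(s/r)\in[\pi/8,7\pi/8]$, so $F_\mu[P]$ is analytic near $\overline{\HH}\setminus\{0\}$. The ray may be moved to the positive axis unless $s<0$ and $h\notin\mathcal{H}$. As $s\to\infty$, uniformly in $\overline{\HH}$,
\begin{equation}
\label{large}
F_\mu[P](s)=As^{-N}\left(\kappa_\mu+\kappa_{\mu+1}\sigma/s+O(|s|^{-2})\right),
\end{equation}
where $\sigma=\sum\beta_j\zeta_j$ and $\kappa_\mu=\int_0^\infty r^{\mu+N-1}e^{-r^2/2}P(r^2)\dd r$.

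\begin{lemma}
\label{count}
Let $h\in\mathcal{H}^+$, $\mu>-1$, $\mu\neq 0$, and $F=F_\mu[1]$. Then $F$ has no zeros in $\overline{\HH}\setminus\{0\}$. If $|\omega|=1$ and $\im(\omega h)$ has $k_+$ zeros on $(0,\infty)$, then $\im(\omega F)$ changes sign at least $k_+-1$ times there.
\end{lemma}

\begin{proof}
Write $h=h_0$ or $h=h_0/(x+c)$, where $h_0\in\mathcal{H}$ has degree $N_0$. Put $\eta=1$ if $\omega A$ is real and $\eta=0$ otherwise. Along $\RR$ the argument of $h_0$ increases strictly, by $N_0\pi$ in all, and tends to $\arg A$ at $+\infty$. So if $\im(\omega h_0)$ has $k_-$ negative zeros, then $k_++k_-\leq N_0-\eta$.

{\it Upper bound.} We have
\begin{equation}
\label{lap}
v^{-\mu/2}F(\pm\sqrt{v})=\int \xi^{\mu-1}h(\pm 1/\xi)\,e^{-v\xi^2/2}\dd\xi,\qquad v>0.
\end{equation}
By the rule of signs, $\im(\omega F)$ has at most $k_+$ positive zeros and, if $h=h_0$, at most $k_-$ negative zeros. If $h\neq h_0$, take the minus sign in (\ref{lap}) and apply $-2c^2\partial_v-1$. The integrand becomes $\xi^\mu(c\xi+1)h_0(-1/\xi)e^{-v\xi^2/2}$, and the path can now be moved to the positive axis. The rule of signs and Rolle's theorem give at most $k_-+1$ negative zeros. In both cases there are at most $k_-+N-N_0$ negative zeros, and at most $N-\eta$ zeros in $\RR\setminus\{0\}$, with multiplicity.

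{\it Behavior at zero.} If $\mu>0$, then $F(s)$ tends to a positive multiple of $h(0)\neq 0$. If $\mu<0$, the substitution $x=s/r$ shows that, uniformly in $\overline{\HH}$,
$$s^{-\mu}F(s)\to C=\int_0^\infty x^{-\mu-1}h(x)\dd x.$$
To see that $C\neq 0$, write $h(x)=h(0)\,\E(1+xD)^{-N}$ for $x>0$. Here $D=-\sum D_j/\zeta_j$ and $(D_j)$ is Dirichlet with parameters $(\beta_j)$. Then $C=h(0)B(-\mu,N+\mu)\,\E D^\mu$. Since $\im D<0$ and $-1<\mu<0$, we have $\im D^\mu>0$, so $C\neq 0$.

{\it Lower bound.} By these asymptotics and (\ref{large}), $F$ has finitely many zeros, say $n_0$ in $\RR\setminus\{0\}$ and $n_1$ in $\HH$. Write $F=\Pi G$, where $\Pi$ is the monic real polynomial with those $n_0$ zeros. By the argument principle, $\arg(\omega G)$ increases by $K\pi$, where $K=N+n_0+2n_1$, along the real line indented above zero. There are $K-\eta$ multiples of $\pi$ strictly between its two limits. The indentation contributes $\max(-\mu,0)\pi<\pi$ and so accounts for at most one of them. Each of the others gives a distinct sign change of $\im(\omega G)$ in $\RR\setminus\{0\}$. Comparison with the upper bound gives
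$$n_0+(N+n_0+2n_1-\eta-1)\leq N-\eta,$$
so $n_0=n_1=0$. The number of sign changes on $(0,\infty)$ is then at least
$$(N-\eta-1)-(k_-+N-N_0)\geq k_+-1.\qedhere$$
\end{proof}

\begin{lemma}
\label{ratio}
Let $P\in\mathcal{P}$, $s>0$, and write $F_\mu=F_\mu[P](s)$.
\begin{itemize}
\item[(i)] If $h\in\mathcal{H}^+$, $\mu>-1$ and $\mu\neq 0$, then $F_\mu\neq 0$ and $\im(F_{\mu+2}/F_\mu)<0$.
\item[(ii)] If $h\in\mathcal{H}$, $\mu>0$ and $\mu\neq 1$, then $\im(F_{\mu+1}/F_\mu)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
In (\ref{large}) we have $\im\sigma<0$, and $\kappa_{\mu+1}/\kappa_\mu$ increases strictly with $\mu$. Hence both ratios lie in the open fourth quadrant for large $s$.

(i) Fix $s$ and let
$$L(v)=\int_0^\infty \xi^{\mu-1}P(s^2\xi^2)\,h(1/\xi)\,e^{-v\xi^2/2}\dd\xi.$$
Fix $\omega$, and let $k_+$ be as in Lemma~\ref{count}. When $P=1$, the function $\ell=\im(\omega L)$ has at least $k_+-1$ sign changes. Inserting a factor $\xi^2+b$, $b\geq 0$, in the integrand replaces $\ell$ by $-2e^{bv/2}(e^{-bv/2}\ell)'$. Since $\ell(\infty)=0$, Rolle's theorem shows that this does not reduce the number of sign changes.

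Thus, for every $P\in\mathcal{P}$, $\ell$ has at least $k_+-1$ sign changes. By the rule of signs it has at most $k_+$ zeros with multiplicity, so all its zeros are simple. As $\omega$ is arbitrary, $L(v)$ and $L'(v)$ are linearly independent over $\RR$. At $v=s^2$ this says that $F_\mu\neq 0$ and that $F_{\mu+2}/F_\mu$ is not real. Continuity in $s$ determines the sign.

(ii) Fix $s$, and let $c$ lie on the positive real axis or the negative imaginary axis. Then $\tilde h(x)=h(x)/(1+cx/s)$ belongs to $\mathcal{H}^+$. Denote its transforms by $\tilde F$. Since $\tilde h(s/r)=h(s/r)\,r/(r+c)$,
$$F_{\mu+1}-cF_\mu=\tilde F_{\mu+1}-c^2\tilde F_{\mu-1}.$$
The right side is nonzero by (i), because $c^2$ is real. Also $F_{\mu+1}\neq 0$. So $F_{\mu+1}/F_\mu$ never meets the boundary of the fourth quadrant, and it stays inside for all $s>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Take $h_n(x)=1/q_n(x+i/n)$, where
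$$q_n(x)=\left(1-\frac{\delta x}{n}\right)^n\left(1-\frac{x^2}{2n}\right)^n.$$
Then $h_n\in\mathcal{H}$, $h_n\to m$ locally uniformly, and $|h_n(iu)|\leq (1+u^2/2)^{-1}$ for $u\geq 0$. Move the path in $F_\mu[P](s)$ to $C_s$; this is allowed because $s/r$ stays in $\overline{\HH}$. Dominated convergence gives $F_\mu[P](s)\to M_\mu[P](s)$ for $\mu>-1$. Lemma~\ref{ratio} yields both inequalities, and continuity in $\mu$ covers the excluded values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{general}]
First let $h\in\mathcal{H}$ and write $F[P]=F_\nu[P]$. This function is continuous on $\overline{\HH}$, and $F[P](0)$ is a positive multiple of $h(0)$. Put $q=F[yP]/F[P]$. Apply Lemma~\ref{ratio}(i) to $h$ and to $\overline{h(-\bar x)}\in\mathcal{H}$. It shows that $F[P]$ has no real zeros and that
\begin{equation}
\label{qsign}
s\im q(s)<0,\qquad s\in\RR\setminus\{0\}.
\end{equation}
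Moreover $q$ is positive at $0$ and has a positive limit at $\pm\infty$. Hence neither $q$ nor $1+aq$, $a\geq 0$, has any net change of argument along $\RR$. Lemma~\ref{count}, the argument principle and induction on the factors of $P$ now show that $F[P]$ has no zeros in $\overline{\HH}$.

Let $\theta_P$ be the continuous argument of $F[P]/F[P](0)$ with $\theta_P(0)=0$. It is bounded and harmonic in $\HH$. For $\epsilon=\min(\nu,1)/2$ we have $h(x)-h(0)=O(|x|^\epsilon)$ on $\overline{\HH}$, so $\theta_P(u)=O(|u|^\epsilon)$. The Schwarz integral formula therefore gives
\begin{equation}
\label{schwarz}
\Psi_P(s)\equiv\frac1s\log\frac{F[P](s)}{F[P](0)}=\frac1\pi\int_\RR \frac{\theta_P(u)}{u(u-s)}\dd u.
\end{equation}

If $P=y^d$, scaling gives $sF[P]'=(\nu+2d)F[P]-F[yP]$, so $\theta_P$ increases on $\RR$ by (\ref{qsign}). Its Poisson integral then increases along horizontal lines, which means that $F[P]'/F[P]$ is a Pick function.

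For general $P$ we have $\theta_{(1+ay)P}=\theta_P+\arg(1+aq)$. At a point $u>0$ this decreases from $\theta_P$ to $\theta_{yP}$ as $a$ goes from $0$ to $\infty$; at $u<0$ it increases. Replacing the factors $1+ay$ of $P$ by $y$ one at a time gives $\theta_P(u)/u\geq\theta_{y^d}(u)/u\geq 0$, where $d=\deg P$. So, by (\ref{schwarz}), the following are Pick functions:
\begin{equation}
\label{three}
\Psi_P,\qquad (s\Psi_1)',\qquad \Psi_{(1+ay)P}-\Psi_{(1+a'y)P}\quad (0\leq a\leq a').
\end{equation}

Now $X$ is a weak limit of variables with characteristic functions $\prod(1-ia_j\xi)^{-\beta_j}$, $a_j\in\RR\setminus\{0\}$. Adding one factor with small $a_j$ makes $\sum\beta_j$ an integer. Replacing $i\xi$ by $x+i\epsilon_n$, with $\epsilon_n\downarrow 0$ fast enough, produces $h_n\in\mathcal{H}$ such that $|h_n(i\xi)|\leq 1$ and $h_n(i\xi)\to\E e^{i\xi X}$ locally uniformly in $\xi\geq 0$.

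Use $h_n$ and the $n$th partial product in (\ref{prod}). The functions $e^{s\Psi_P(s)}$ then converge at $s=i\xi$, locally uniformly in $\xi\geq 0$, to the characteristic function of $X/\sqrt{V_\lambda}$. So the $\Psi_P$ converge on a segment of the imaginary axis near zero. Pick functions form a normal family, so they converge locally uniformly on $\HH$. The three properties in (\ref{three}) pass to the limit. By (\ref{nev}) and (A) they give (i), (ii) and (iii).
\end{proof}

Taking $X=Z+\delta$ proves Theorem~\ref{main}(ii) and the case $\lambda=0$ of (iii). Keeping $P$ fixed in the last step shows that each $T_P$ has a Pick exponent $\Psi$, with $e^{s\Psi(s)}=M_\nu[P](s)/M_\nu[P](0)$ on $\HH$. If $M_\nu[P]$ has no real zeros, Stieltjes inversion shows that $T_P$ has as its phase the continuous argument $\theta$ of $M_\nu[P]$ with $\theta(0)=0$. In that case
\begin{equation}
\label{theta}
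\theta'(u)=\frac{W_\nu[P](u)}{u\,|M_\nu[P](u)|^2}\quad (u>0),\qquad \theta(-u;\delta)=-\theta(u;-\delta).
\end{equation}
The same holds for $P=P_\lambda$. The next lemma lets us avoid real zeros.

\begin{lemma}
\label{generic}
There are $P^{(n)}\in\mathcal{P}$ with $P^{(n)}(0)=1$ such that $M_\nu[P^{(n)}]$ has no real zeros, $P^{(n)}\leq P_\lambda$ on $[0,\infty)$, and $P^{(n)}\to P_\lambda$ pointwise.
\end{lemma}

\begin{proof}
Call $P$ good if $M_\mu[P]$ has no real zeros for $\mu=\nu,\nu+2,\ldots$. By Proposition~\ref{general}(ii), $M_\mu[1]'/M_\mu[1]$ is a Pick function. It therefore has no real pole with positive residue, so $P=1$ is good.

Let $P$ be good and put $q=M_{\mu+2}[P]/M_\mu[P]$. Then $q$ is continuous and nonzero on $\RR$, analytic away from zero, and $q(0)>0$. On each half-line it is either real throughout, and hence positive, or real at only countably many points. Since $M_\mu[(1+ay)P]=(1+aq)M_\mu[P]$, the polynomial $(1+ay)P$ is good for all but countably many $a>0$. If $\lambda>0$, choose successively $a_k\in((1-1/n)\lambda\alpha_k,\lambda\alpha_k)$, $k\leq n$, so that the product of the factors $1+a_ky$ stays good. If $\lambda=0$, take $P^{(n)}=1$.
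\end{proof}

\begin{lemma}
\label{wron}
If $\delta<0$, $s>0$ and $\mu\in\RR$, then
\begin{equation}
\label{W}
W_\mu[1](s)=\frac{\pi}{2}\,s^\mu\int_0^1 (1-t)^{\mu/2}\exp\left(-\frac{st}{\sqrt{1-t}}\right)\frac{|\delta|\,e^{-\delta^2/(2t)}}{\sqrt{2\pi t^3}}\dd t.
\end{equation}
Consequently $W_\nu[P](s)\geq 0$ for all $\delta\leq 0$, $\nu>0$, $s>0$ and $P\in\mathcal{P}$.
\end{lemma}

\begin{proof}
With $x_j=s/r_j$, and with $r_1\in C_s$ and $r_2$ on the conjugate path,
\begin{multline}
\label{double}
2iW_\mu[P](s)=\iint (r_1r_2)^{\mu-1}e^{-(r_1^2+r_2^2)/2}P(r_1^2)P(r_2^2)\\
\times(x_1-x_2)(\delta+x_1+x_2)\,m(x_1)m(x_2)\dd r_1\dd r_2.
\end{multline}
Let $P=1$. Both sides of (\ref{W}) are analytic in $\mu$, so we may assume $\mu<0$. Since also $\delta<0$, the paths can be moved to the rays $\arg x_1=\pi/4$ and $\arg x_2=-\pi/4$, where the integral converges absolutely.

Put $w=x_1+x_2$, $p=x_1x_2>0$ and $t=1-s^2/p^2$. Then $(x_1-x_2)\dd x_1\dd x_2=\mathrm{d}w\dd p$, and
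$$2iW_\mu[1](s)=s^{2\mu}\int_0^\infty p^{-\mu-1}e^{-tp}\int (\delta+w)\,e^{\delta w+tw^2/2}\dd w\dd p.$$
Here $w$ runs upward along the right branch of the hyperbola $\re w^2=2p$. If $t\leq 0$, closing the path to the right shows that the inner integral vanishes. If $t>0$, moving it to the line $\re w=-\delta/t$ gives $i\sqrt{2\pi}\,|\delta|(1-t)t^{-3/2}e^{-\delta^2/(2t)}$. The substitution $p=s/\sqrt{1-t}$ now yields (\ref{W}).

For $P\in\mathcal{P}$, the product $P(y_1)P(y_2)$ is a polynomial in $y_1y_2$ and $y_1+y_2$ with nonnegative coefficients. By scaling in (\ref{double}), the monomial $(y_1y_2)^j(y_1+y_2)^k$ contributes to $W_\nu[P](s)$ the amount
$$(-2\partial_v)^k\left\{v^{-\mu}\,W_\mu[1](s\sqrt v)\right\}\Big|_{v=1},\qquad \mu=\nu+2j.$$
By (\ref{W}), the expression in braces is a positive mixture of the completely monotone functions $v^{-\mu/2}e^{-b\sqrt v}$, $b>0$. So each contribution is nonnegative. The case $\delta=0$ follows by continuity.
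\end{proof}

For the bell shape we need the Laguerre--P\'olya class LP of real entire functions
$$Cy^ke^{-ay^2+by}\prod_j(1-y/y_j)e^{y/y_j},\qquad a\geq 0,\quad y_j\in\RR\setminus\{0\},\quad \sum y_j^{-2}<\infty.$$
Laguerre's theorem (see Craven and Csordas 2004) states that if $\gamma\in\mathrm{LP}$ has only negative zeros and $\sum g_ky^k\in\mathrm{LP}$, then $\sum\gamma(k)g_ky^k\in\mathrm{LP}$. Define
$$\gamma(z)=\frac{1}{2\pi i}\int_{1-i\infty}^{1+i\infty}x^{-z-1}m(x)\dd x.$$
Laplace inversion gives $\gamma(z)=\E(Z+\delta)_+^z/\Gamma(z+1)>0$ for $z>0$.

\begin{lemma}
\label{simple}
If $g(y)=\sum g_ky^k$ belongs to {\rm LP} and $g\not\equiv 0$, then all nonzero zeros of $\Lambda g(y)=\sum\gamma(\nu+2k)g_ky^k$ are real and simple.
\end{lemma}

\begin{proof}
The integral shows that $\gamma$ is a real entire function bounded by $\exp(O(|z|\log|z|))$, so its order is at most one. As a function $w(\delta)$ of $\delta$, the value $\gamma(z)$ is not identically zero, and integration by parts gives $w''+\delta w'=zw$. Moving the path to $\re x=-\delta$ shows that $w$ and $w'$ are bounded by $e^{-\delta^2/2}$ times a power of $|\delta|$ as $\delta\to-\infty$. If $w(\delta_0)=0$, then
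$$z\int_{-\infty}^{\delta_0}e^{\delta^2/2}|w|^2\dd\delta=-\int_{-\infty}^{\delta_0}e^{\delta^2/2}|w'|^2\dd\delta,$$
so $z<0$. Thus $\gamma\in\mathrm{LP}$ by Hadamard's theorem. It has infinitely many zeros because $\gamma(k)^{1/k}\to 0$.

For each $n$ write $\gamma(\nu+2z)=(z+b_1)\cdots(z+b_n)\gamma_n(z)$ with $b_j>0$, and put $G_n(y)=\sum\gamma_n(k)g_ky^k$. Then $G_n\in\mathrm{LP}$, $G_0=\Lambda g$, and
$$G_{n-1}=yG_n'+b_nG_n=yG_n\left(\frac{G_n'}{G_n}+\frac{b_n}{y}\right).$$
The last factor has a strictly negative derivative wherever it is finite. So a multiple zero $y_0\neq 0$ of $G_{n-1}$ is a zero of $G_n$ of order one higher. If $G_0$ had such a zero, $G_n$ would vanish at $y_0$ to order at least $n+2$.

Write $G_n=y^l(A_0+A_1y+A_2y^2+\cdots)$ with $A_0\neq 0$. The product representation would give
$$(n+2)/y_0^2\leq (A_1/A_0)^2-2A_2/A_0.$$
The right side is bounded in $n$, since each positive ratio $\gamma_n(k+1)/\gamma_n(k)$ decreases with $n$. This is a contradiction.
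\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (ii) and the case $\lambda=0$ of (iii) were proved above. Let $P$ be one of the polynomials in Lemma~\ref{generic}, let $\theta$ be the phase of $T_P$, and write $M_\mu=M_\mu[P]$.

We finish (iii) first. Differentiating (\ref{M}) gives $M_\nu'=\delta M_{\nu-1}+sM_{\nu-2}$, so
$$W_\nu[P](s)=\delta s\im\left(M_{\nu-1}\overline{M_\nu}\right)+s^2\im\left(M_{\nu-2}\overline{M_\nu}\right).$$
By Lemma~\ref{key} this is nonnegative if $\delta\geq 0$ and $\nu\geq 1$. By Lemma~\ref{wron} it is nonnegative if $\delta\leq 0$. Hence, if $\nu\geq 1$ or $\delta=0$, (\ref{theta}) shows that $\theta$ is nondecreasing on $\RR$. By (A), $T_P$ is an EGGC, and so is the weak limit $T$.

To prove (i), allow all parameter values and put $g(y)=e^{-y/2}P(y)\in\mathrm{LP}$. For $s>0$ subtract from (\ref{M}) its conjugate and substitute $x=s/r$. This gives
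$$2i\im M_\nu(s)=s^\nu\int x^{-\nu-1}g(s^2/x^2)\,m(x)\dd x,$$
along a path from $-i\infty$ to $i\infty$ that passes to the right of zero and has $|x|\geq s$. Expand $g$ in its power series, and do the same with $yg$. Then
$$\im M_\nu(s)=\pi s^\nu K_0(s^2),\qquad \im M_{\nu+2}(s)=\pi s^\nu K_1(s^2),$$
where $K_0=\Lambda g$ and $K_1=\Lambda(yg)$.

Every nontrivial real combination of $g$ and $yg$ belongs to LP. By Lemma~\ref{simple}, no nontrivial real combination of $K_0$ and $K_1$ has a multiple positive zero. So $K_1'K_0-K_1K_0'$ does not vanish on $(0,\infty)$. It is positive there, since its value at zero is $\gamma(\nu)\gamma(\nu+2)$.

Suppose $s>0$ and $\theta(s)$ is a multiple of $\pi$. Then $M_\nu(s)$ is real and nonzero, and $K_0(s^2)=0$, so $K_1(s^2)K_0'(s^2)<0$. Lemma~\ref{key} gives $K_1(s^2)M_\nu(s)\leq 0$. Therefore
$$\theta'(s)=\frac{2\pi s^{\nu+1}K_0'(s^2)}{M_\nu(s)}>0.$$
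By the symmetry in (\ref{theta}), the same conclusion holds for $s<0$. Since $u\theta(u)\geq 0$, each function $\theta-k\pi$ changes sign at most once.

The density $f_P$ is smooth. Differentiate (\ref{dens}) and substitute $x=rt$. As $t\to\infty$, $t^{\nu+2}f_P'(t)$ tends to a positive multiple of
$$\int_0^\infty x^{\nu+1}\phi'(x-\delta)\dd x=-(\nu+1)\,\E(Z+\delta)_+^\nu<0.$$
So $f_P$ is monotone near $+\infty$, and similarly near $-\infty$. By (B) it is bell-shaped.

Let $f$ be the density of $T$. Along the sequence in Lemma~\ref{generic}, dominated convergence gives $f_P^{(n)}\to f^{(n)}$ pointwise. Hence $f^{(n)}$ changes sign at most $n$ times. Also $f$ is real analytic and all its derivatives vanish at $\pm\infty$. If $f^{(n)}$ has $j$ distinct zeros, Rolle's theorem gives $j+1$ sign changes of $f^{(n+1)}$ at other points. Thus $j\leq n$, and $j=n$ by induction. A multiple zero of $f^{(n)}$ would give $f^{(n+1)}$ an $(n+2)$th distinct zero, which is impossible.
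\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
The sum is an EGGC, so it is self-decomposable and unimodal and has a nondecreasing phase. Its density is smooth because (\ref{dens}) has bounded derivatives of all orders. Now apply (B).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{levy}]
Write $M=M_\nu[P_\lambda]$. By Theorem~\ref{main}(iii) and (A), $M$ has no zeros in $\HH$ and $M'/M$ is a Pick function. As in Lemma~\ref{generic}, this excludes real zeros, so (\ref{theta}) applies. The L\'evy density at $x>0$ is $\pi^{-1}\int_0^\infty e^{-ux}\theta(u)\dd u$, and integration by parts gives the formula.
\end{proof}

{\bf Remark.} The only property of the noncentral $\chi^2$ that we used is the product (\ref{prod}). Theorem~\ref{main} therefore holds whenever the variable under the square root has density proportional to $v^{\nu/2-1}e^{-v/2}\prod(1+a_kv)$, with $a_k\geq 0$ and $\sum a_k<\infty$. In part (iii) the condition $\lambda=0$ then means that all $a_k$ vanish.

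\begin{thebibliography}{99}
\small
\bibitem{B92} Bondesson, L. (1992). {\it Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76, Springer.
\bibitem{B15} Bondesson, L. (2015). A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. {\it J. Theoret. Probab.} 28, 1063--1081.
\bibitem{BS} Bosch, P. and Simon, T. (2013). On the self-decomposability of the Fr\'echet distribution. {\it Indag. Math.} 24, 626--636.
\bibitem{CC} Craven, T. and Csordas, G. (2004). Composition theorems, multiplier sequences and complex zero decreasing sequences. In {\it Value Distribution Theory and Related Topics}, 131--166, Kluwer.
\bibitem{GO} Gaunt, R. E. and Ouimet, F. (2026). Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499.
\bibitem{G} Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. {\it Z. Wahrsch. Verw. Gebiete} 36, 103--109.
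\bibitem{H} Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. {\it Z. Wahrsch. Verw. Gebiete} 47, 13--17.
\bibitem{HL} Heyde, C. C. and Leonenko, N. N. (2005). Student processes. {\it Adv. Appl. Probab.} 37, 342--365.
\bibitem{I} Ismail, M. E. H. (1977). Bessel functions and the infinite divisibility of the Student $t$-distribution. {\it Ann. Probab.} 5, 582--585.
\bibitem{JKB} Johnson, N. L., Kotz, S. and Balakrishnan, N. (1995). {\it Continuous Univariate Distributions}, Vol. 2, 2nd ed. Wiley.
\bibitem{Ka} Karlin, S. (1968). {\it Total Positivity}. Stanford University Press.
\bibitem{K} Kwa\'snicki, M. (2020). A new class of bell-shaped functions. {\it Trans. Amer. Math. Soc.} 373, 2255--2280.
\bibitem{KS} Kwa\'snicki, M. and Simon, T. (2022). Characterisation of the class of bell-shaped functions. {\it Math. Z.} 301, 2659--2683.
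\bibitem{PS} P\'olya, G. and Szeg\H{o}, G. (1976). {\it Problems and Theorems in Analysis II}. Springer.
\bibitem{Sal} Salazar, D. S. P. (2026). A Bessel-zero obstruction to hyperbolic complete monotonicity of noncentral chi-square densities. arXiv:2606.22066.
\bibitem{Sat} Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{T} Thorin, O. (1978). An extension of the notion of a generalized $\Gamma$-convolution. {\it Scand. Actuar. J.}, 141--149.
\bibitem{AG} van Aubel, A. and Gawronski, W. (2003). Analytic properties of noncentral distributions. {\it Appl. Math. Comput.} 141, 3--12.
\bibitem{Ya} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. {\it Ann. Probab.} 6, 523--531.
\bibitem{Y11} Yu, Y. (2011). The shape of the noncentral $\chi^2$ density. arXiv:1106.5241.
\bibitem{Y17} Yu, Y. (2017). On normal variance-mean mixtures. {\it Statist. Probab. Lett.} 121, 45--50.
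\end{thebibliography}

\end{document}
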